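\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{dsfont}

\def\one{\mathds{1}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\define}{\stackrel{\Delta}{=}}
\newcommand{\wn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of Linear Convergence for Fully Decentralized Value Function Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the theorem of Cassano, Yuan and Sayed that Fast Diffusion for Policy Evaluation (FDPE) converges linearly. The algorithm solves a saddle-point problem over a network by combining exact diffusion with variance-reduced gradients under random reshuffling. The original analysis introduces multipliers for the consensus constraints, diagonalizes two nonsymmetric matrices, and follows several coupled error recursions from one epoch to the next. We instead measure the whole trajectory in one exponentially weighted norm. Three elementary inequalities, one each for the gradient estimates, the network and the saddle-point structure, bound the norm of the error by half of itself plus a constant, and linear convergence follows. The argument holds for every ordering of the data and treats exact and variance-reduced gradients together. It replaces the original condition on the ratio of the step-sizes by an arbitrary positive lower bound. It also recovers the original rate estimate, with the contraction factor applying per iteration rather than per epoch.
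\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} decentralized policy evaluation, a group of agents estimates the value function of a common policy from data that no single agent holds in full. With linear features and finitely many samples, the task becomes a quadratic saddle-point problem whose terms are spread over the agents. Cassano, Yuan and Sayed \cite{cys} proposed \textit{Fast Diffusion for Policy Evaluation} (FDPE) for this problem. Their main result \cite[Theorem 2]{cys} states that, for small constant step-sizes, every agent converges linearly to the saddle-point.

A proof has to deal with three effects: the gradient estimates are biased, the agents disagree, and the saddle function need not be strongly convex in the primal variable. We show that each effect can be handled separately in a few lines, provided that one estimates entire sequences rather than individual steps.

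\subsection{Related Work}
FDPE combines exact diffusion \cite{exact} with the amortized variance-reduced gradient (AVRG) \cite{avrg}. The same combination was analyzed for strongly convex minimization in \cite{davrg}. Linear rates for policy evaluation were obtained for a single agent in \cite{du}, and for a different multi-agent algorithm in \cite{wai}.

The only proof for FDPE that we know of is the one in \cite{cys}. It rewrites the algorithm with multipliers, constructs their optimal value, diagonalizes the resulting network matrix, and then diagonalizes the saddle-point matrix by means of a theorem from \cite{shen}. This settles the case of exact gradients. The gradient noise is handled in a supplement with five more lemmas and over seventy numbered relations, which couple the error to the distances of each iterate from the two ends of its epoch.

The ideas we use come from several places. The small-gain argument with exponential weights is classical in control \cite{desoer}. Nedi\'c, Olshevsky and Shi \cite{diging} brought it to distributed optimization, and theirs is the closest antecedent of our proof. It was applied to a family of methods containing EXTRA in \cite{jakovetic}, and to asynchronous gradient tracking in \cite{tian}. We regard an incremental method as an exact one perturbed by bounded delays, following G\"urb\"uzbalaban, Ozdaglar and Parrilo \cite{iag}. This view recently led to a short analysis of the single-agent SAG and SAGA algorithms \cite{zhu}. Our Lyapunov function for the saddle-point matrix has the cross term used by Qu and Li \cite{quli}. The modulus of the disagreement modes of exact diffusion is known from \cite{exact,cys}. A different modular approach to distributed algorithms, based on timescale separation, appears in \cite{carnevale}. We prove directly everything that we need from these works.

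\subsection{Contribution}
Our contribution is a proof of Theorems 1 and 2 of \cite{cys} that consists of three short lemmas and one chain of inequalities. The multipliers are avoided by keeping the algorithm in its second-order form. The recursions across epochs are avoided because a bounded delay costs only a constant factor in the weighted norm. The theorem of \cite{shen} is replaced by completing a square. The only spectral information needed is that of the symmetric combination matrix.

The resulting statement is somewhat stronger than the original: the ratio of the dual to the primal step-size only has to be bounded away from zero. A few more lines give the rate estimate from the supplement of \cite{cys}. As in \cite{cys}, the theorem concerns sufficiently small step-sizes, and we do not optimize the threshold.

\subsection{Notation and Paper Outline}
We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, $\rho(\cdot)$ for the spectral radius, $\one$ for the vector of ones, and $\col\{\cdot\}$ for stacking. Inequalities between symmetric matrices refer to the semidefinite order. If $v_{k,t}$ belongs to agent $k$ at time $t$, then $v_t=\col\{v_{k,t}\}_{k=1}^K$, and $v$ is the sequence $(v_t)_{t\ge0}$. All data are empirical, so we omit the hats they carry in \cite{cys}.

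Section \ref{sec:setting} describes the problem. Section \ref{sec:main} states the algorithm and proves its convergence, with the three lemmas proved in the appendices. Section \ref{sec:marl} covers agents that share one environment.

\section{Problem Setting}\label{sec:setting}

\subsection{Definition of cost function}
There are $K$ agents, and the value function is approximated linearly with a parameter $\theta\in\mathbb{R}^M$. Each agent has $N$ usable samples (this number is $N-H$ in \cite{cys}). Sample $l$ of agent $k$ supplies a vector $b_{k,l}\in\mathbb{R}^M$ and $M\times M$ matrices $A_{k,l}$, $C_{k,l}$ and $U_{k,l}$, the last two symmetric. In \cite{cys} they are built from features, rewards, eligibility traces and importance weights. Their form plays no role here. Given weights $\tau_k\ge0$, let
\begin{align}
A\define\sum_{k=1}^K\frac{\tau_k}{N}\sum_{l=1}^NA_{k,l},
\end{align}
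and define $b$, $C$ and $U$ in the same way. With $\|v\|_Q^2=v^TQv$, the agents minimize
\begin{align}\label{eq:cost}
\tfrac12\|A\theta-b\|_{C^{-1}}^2+\tfrac{\eta}{2}\|\theta-\theta_{\rm p}\|_U^2,
\end{align}
where $\eta\ge0$, $U\ge0$, and $\theta_{\rm p}$ is a prior estimate. The following is Assumption 4 of \cite{cys}.
\begin{assumption}\label{as:data}
The matrix $A$ is invertible and $C>0$.
\end{assumption}

\subsection{Optimization problem}
Minimizing \eqref{eq:cost} is equivalent to solving
\begin{align}
\min_\theta\max_\omega\ \tfrac{\eta}{2}\|\theta-\theta_{\rm p}\|_U^2-\omega^T(A\theta-b)-\tfrac12\|\omega\|_C^2 .
\end{align}
The saddle-point $z^o=\col\{\theta^o,\omega^o\}$ is
\begin{subequations}
\begin{align}
\theta^o&=(A^TC^{-1}A+\eta U)^{-1}(\eta U\theta_{\rm p}+A^TC^{-1}b),\\
\omega^o&=C^{-1}(b-A\theta^o).
\end{align}
\end{subequations}
For $z=\col\{\theta,\omega\}$, the gradient of one sample, with the sign of the dual part reversed, is the affine map
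\begin{align}
\beta_{k,l}(z)\define\begin{bmatrix}\eta U_{k,l}(\theta-\theta_{\rm p})-A_{k,l}^T\omega\\ A_{k,l}\theta-b_{k,l}+C_{k,l}\omega\end{bmatrix}.
\end{align}
Let $G_{k,l}$ be the matrix of the linear part of $\tau_k\beta_{k,l}$. Let $\beta_k$ and $G_k$ be the averages of $\beta_{k,l}$ and $G_{k,l}$ over $l$. Then
\begin{gather}
\sum_{k=1}^K\tau_k\beta_k(z^o)=0,\label{eq:opt}\\
G\define\frac1K\sum_{k=1}^KG_k=\frac1K\begin{bmatrix}\eta U&-A^T\\A&C\end{bmatrix}.\label{eq:G}
\end{gather}

\section{Distributed Policy Evaluation}\label{sec:main}

\subsection{Distributed Setting}
The agents communicate over a graph whose edges are the positive entries of a $K\times K$ combination matrix $L$. The following is Assumption 2 of \cite{cys}.
\begin{assumption}\label{as:L}
The matrix $L$ is symmetric and doubly stochastic. Its graph is connected and has a self-loop.
\end{assumption}
By the Perron--Frobenius theorem, the eigenvalues of $L$ on $\one^\perp$ lie in $(-1,1)$. Those of $\bar L=[\bar\ell_{nk}]\define(I+L)/2$ on $\one^\perp$ therefore lie in $(0,1)$. We call the largest of them $\lambda_2$, and set $\lambda_2=0$ if $K=1$.

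\subsection{Algorithm and Convergence}
Algorithm 1 is FDPE \cite[Algorithm 3]{cys}, written with a single clock: iteration $i$ of epoch $e$ takes place at time $t=eJ+i$. The primal and dual step-sizes are collected in
\begin{align}
D\define\mathrm{diag}\{\mu_\theta I_M,\ \mu_\omega I_M\}.
\end{align}
Replacing \eqref{eq:avrg} by $\widehat\beta_{k,t}=\beta_k(z_{k,t})$ gives the exact-gradient version \cite[Algorithm 1]{cys}.

\begin{algorithm}[!t]
\caption{FDPE \cite{cys} at agent $k$}
\small
Partition the $N$ samples into $J$ nonempty mini-batches. Choose any $z_{k,0}$, and set $\psi_{k,0}=z_{k,0}$ and $g_k^0=0$. In epoch $0$, the terms $\beta_{k,l}(z_{k,0})$ are taken to be zero.

\smallskip
\textbf{For} $e=0,1,2,\ldots$: set $g_k^{e+1}=0$ and list the mini-batches in random order as $\mathcal{J}_{k,eJ},\ldots,\mathcal{J}_{k,eJ+J-1}$.

\smallskip
\quad\textbf{For} $t=eJ,\ldots,eJ+J-1$:
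\begin{subequations}
\begin{align}
\widehat\beta_{k,t}&=g_k^e+\sum_{l\in\mathcal{J}_{k,t}}\frac{\beta_{k,l}(z_{k,t})-\beta_{k,l}(z_{k,eJ})}{|\mathcal{J}_{k,t}|}\label{eq:avrg}\\
g_k^{e+1}&\leftarrow g_k^{e+1}+\frac1N\sum_{l\in\mathcal{J}_{k,t}}\beta_{k,l}(z_{k,t})\label{eq:g}\\
\psi_{k,t+1}&=z_{k,t}-\tau_kD\widehat\beta_{k,t}\label{eq:adapt}\\
z_{k,t+1}&=\sum_{n=1}^K\bar\ell_{nk}\,(\psi_{n,t+1}+z_{n,t}-\psi_{n,t})\label{eq:combine}
\end{align}
\end{subequations}
\end{algorithm}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:data} and \ref{as:L} hold, and fix any $\kappa\ge1$. There are $\mu_0>0$ and $\alpha>0$ such that, whenever
\begin{align}\label{eq:steps}
0<\mu_\theta\le\kappa\mu_\omega\qquad\text{and}\qquad\mu_\omega\le\mu_0,
\end{align}
we have $\alpha\mu_\theta<1$ and the iterates of FDPE satisfy
\begin{align}\label{eq:claim}
\|z_{k,t}-z^o\|\le B\,(1-\alpha\mu_\theta)^t\qquad\text{for all $k$ and $t$}.
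\end{align}
The constant $B$ may depend on the step-sizes and the initial iterates, but one value serves for all orderings of the mini-batches. The same holds for the exact-gradient version.
\end{theorem}

\begin{remark}
Theorems 1 and 2 of \cite{cys} assert linear convergence of the exact-gradient version and of FDPE, respectively, for small step-sizes whose ratio $\upsilon=\mu_\omega/\mu_\theta$ satisfies
\begin{align}\label{eq:cond}
\upsilon>\eta\frac{\lambda_{\max}(U)}{\lambda_{\max}(C)}+2\sqrt{\upsilon\chi},\qquad\chi\define\frac{\lambda_{\max}(AC^{-1}A^T)}{\lambda_{\max}(C)}.
\end{align}
This forces $\upsilon>4\chi>0$, so both results follow from Theorem \ref{th:main} with $\kappa=\max\{1,1/(4\chi)\}$. The proofs in \cite{cys} use the more restrictive form of \eqref{eq:cond} with $\lambda_{\min}(C)$ in the denominators, which is covered as well.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
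Put $\mu=\mu_\omega$, so that $\|D\|\le\kappa\mu$. Define the error and the centered gradient estimate of agent $k$:
\begin{align}
x_{k,t}\define z_{k,t}-z^o,\qquad h_{k,t}\define\tau_k\big(\widehat\beta_{k,t}-\beta_k(z^o)\big).
\end{align}
Define also the mean error $u$, the disagreement $d$, and the error $s$ in the mean gradient:
\begin{subequations}
\begin{gather}
u_t\define\frac1K\sum_kx_{k,t},\qquad d_{k,t}\define x_{k,t}-u_t,\\
s_t\define\frac1K\sum_k(h_{k,t}-G_ku_t).
\end{gather}
\end{subequations}

The algorithm gives two recursions. Summing \eqref{eq:combine} over $k$ shows that $\sum_k(z_{k,t}-\psi_{k,t})$ is constant in $t$, hence zero. By \eqref{eq:adapt} and \eqref{eq:opt},
\begin{align}\label{eq:mean}
u_{t+1}=u_t-\frac1KD\sum_kh_{k,t}=u_t-D(Gu_t+s_t).
\end{align}
Next, substitute \eqref{eq:adapt} for both $\psi$ terms in \eqref{eq:combine}. The constants $\beta_k(z^o)$ cancel, and since $\bar L\one=\one$ we get, for $t\ge1$,
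\begin{align}\label{eq:second}
x_{t+1}=(\bar L\otimes I)(2x_t-x_{t-1})-(\bar L\otimes D)(h_t-h_{t-1}).
\end{align}

For a rate $r\ge r_0\define(1+\sqrt{\lambda_2})/2$ and a finite horizon $m$, we measure real or complex vector sequences by
\begin{align}
\wn{v}\define\bigg(\sum_{t=0}^mr^{-2t}\|v_t\|^2\bigg)^{1/2}.
\end{align}
The delay operator $S$, given by $(Sv)_0=0$ and $(Sv)_t=v_{t-1}$, satisfies
\begin{align}\label{eq:delay}
\wn{Sv}\le r^{-1}\wn{v}\le2\wn{v}.
\end{align}

We use two kinds of constants, both of which may change from line to line. A constant $c$ depends only on the problem data, $L$, $J$ and $\kappa$. A constant $c_0$ may also depend on the step-sizes, $r$ and the initial iterates. \emph{Neither depends on $m$ or on the orderings.} We write
\begin{align}
X\lesssim Y\qquad\text{for}\qquad X\le cY+c_0 .
\end{align}
The terms with $t<2J$ in the sequences above take only finitely many values as the orderings vary, so they can always be absorbed in $c_0$.

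\begin{lemma}[Gradient estimates]\label{lem:grad}
For every $r\ge r_0$,
\begin{align}
\wn{h}\lesssim\wn{x}\qquad\text{and}\qquad\wn{s}\lesssim\wn{d}+\mu\wn{h}.
\end{align}
\end{lemma}
\noindent\textit{Proof.} See Appendix \ref{app:grad}.

\begin{lemma}[Network]\label{lem:net}
For every $r\ge r_0$,
\begin{align}
\wn{d}\lesssim\mu\wn{h}.
\end{align}
\end{lemma}
\noindent\textit{Proof.} See Appendix \ref{app:net}.

\begin{lemma}[Saddle-point dynamics]\label{lem:saddle}
There is an $\alpha>0$, depending only on the problem data and $\kappa$, such that for small enough $\mu$ and $r=1-\alpha\mu_\theta$,
\begin{align}
\wn{u}\lesssim\wn{s}.
\end{align}
\end{lemma}
\noindent\textit{Proof.} See Appendix \ref{app:saddle}.

\smallskip
Take $r=1-\alpha\mu_\theta$. Since $r\ge1-\alpha\kappa\mu$, we have $r\ge r_0$ for small $\mu$. Because $x_t=\one\otimes u_t+d_t$, the lemmas give
\begin{align}\label{eq:chain}
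\wn{x}\lesssim\wn{u}+\wn{d}\lesssim\wn{s}+\wn{d}\lesssim\mu\wn{h}\lesssim\mu\wn{x}.
\end{align}
That is, $\wn{x}\le c\mu\wn{x}+c_0$, where $\wn{x}$ is finite because $m$ is. Choose $\mu_0$ so that also $c\mu_0\le1/2$. Then
\begin{align}
r^{-m}\|x_m\|\le\wn{x}\le2c_0\qquad\text{for every $m$},
\end{align}
which is \eqref{eq:claim}.
\end{proof}

The supplement of \cite{cys} also estimates the rate, for a fixed ratio of step-sizes at which $DG$ is diagonalizable. In our notation, it shows that the squared error decays by a factor of at most
\begin{align}\label{eq:theirrate}
\max\big\{\rho(I-DG)+O(\mu^2),\ \sqrt{\lambda_2}+O(\mu)\big\}
\end{align}
per epoch. The first term is the larger one for small $\mu$. The same chain of inequalities gives this factor at every iteration.

\begin{theorem}\label{th:rate}
Let Assumptions \ref{as:data} and \ref{as:L} hold, and fix a ratio $\mu_\omega/\mu_\theta$ at which $DG$ is diagonalizable. There is a $\nu>0$ such that, for small enough $\mu=\mu_\omega$, the bound \eqref{eq:claim} holds with $1-\alpha\mu_\theta$ replaced by $\rho(I-DG)+\nu\mu^2<1$.
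\end{theorem}
\begin{proof}
Write $\rho=\rho(I-DG)$ and take $r=\rho+\nu\mu^2$. For small $\mu$ we have $r\ge\rho\ge r_0$, since $\rho\to1$. As $DG/\mu$ is a fixed diagonalizable matrix, $\|(I-DG)^j\|\le c\rho^j$, where $c$ may now depend on the ratio. Unrolling \eqref{eq:mean} and using \eqref{eq:delay},
\begin{align}
\wn{u}\lesssim\mu\sum_{j\ge0}\frac{\rho^j}{r^{j+1}}\wn{s}=\frac{\wn{s}}{\nu\mu}.
\end{align}
With this in place of Lemma \ref{lem:saddle}, the chain \eqref{eq:chain} yields $\wn{x}\le c(\nu^{-1}+\mu)\wn{x}+c_0$, with $c$ independent of $\nu$. Take $\nu=4c$ and $\mu\le1/(4c)$, and conclude as before. Finally, the bound \eqref{eq:summed} below holds for any solution of $u_{t+1}=u_t-D(Gu_t+s_t)$. For $s=0$ it gives $\rho\le1-\alpha\mu_\theta$, so $r<1$ for small $\mu$.
\end{proof}

\section{Multi-Agent Reinforcement Learning}\label{sec:marl}
The work \cite{cys} also considers a team of agents that observe one global state and receive private rewards. There the matrices $A_{k,l}$ and $C_{k,l}$ are common to all agents, the vectors $b_{k,l}$ are local, and $\tau_k=1/K$. This is a special case of Section \ref{sec:setting}, which allows arbitrary local data. Theorems \ref{th:main} and \ref{th:rate} therefore cover both scenarios of \cite{cys}.

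\appendices

\section{Proof of Lemma \ref{lem:grad}}\label{app:grad}
Let $t\ge2J$ lie in epoch $e$, and let $t_l$ be the time at which agent $k$ used sample $l$ in epoch $e-1$. By \eqref{eq:avrg} and \eqref{eq:g},
\begin{align}
h_{k,t}=\frac1N\sum_{l=1}^NG_{k,l}\,x_{k,t_l}+\sum_{l\in\mathcal{J}_{k,t}}\frac{G_{k,l}(x_{k,t}-x_{k,eJ})}{|\mathcal{J}_{k,t}|}.
\end{align}
Only the last $2J$ errors appear on the right. If all of them are replaced by one vector $v$, the right side becomes $G_kv$. Hence, for every $v$,
\begin{align}\label{eq:key}
\|h_{k,t}-G_kv\|\le c\sum_{j=0}^{2J-1}\|x_{k,t-j}-v\|.
\end{align}
This also holds for exact gradients, where $h_{k,t}=G_kx_{k,t}$.

Taking $v=0$ and using \eqref{eq:delay} gives $\wn{h}\lesssim\wn{x}$. Now take $v=u_t$. We have $x_{k,t-j}-u_t=d_{k,t-j}+(u_{t-j}-u_t)$, and $\|u_{i+1}-u_i\|\le c\mu\|h_i\|$ for all $i$ by \eqref{eq:mean}. Therefore
\begin{align}
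\|s_t\|\le c\sum_{j=0}^{2J-1}\big(\|d_{t-j}\|+\mu\|h_{t-j}\|\big),
\end{align}
and \eqref{eq:delay} gives $\wn{s}\lesssim\wn{d}+\mu\wn{h}$.\hfill$\square$

\section{Proof of Lemma \ref{lem:net}}\label{app:net}
Let $q\perp\one$ be a unit eigenvector of $\bar L$ with eigenvalue $\lambda\in(0,\lambda_2]$, and put $y_t=(q^T\otimes I)x_t$. By \eqref{eq:second}, for $t\ge2$,
\begin{align}\label{eq:mode}
y_t-2\lambda y_{t-1}+\lambda y_{t-2}=-\lambda(q^T\otimes D)(h_{t-1}-h_{t-2}).
\end{align}
The left side is term $t$ of the sequence $(1-\xi S)(1-\bar\xi S)y$, where $\xi=\lambda+\mathrm{i}\sqrt{\lambda-\lambda^2}$ has modulus $\sqrt\lambda$. By \eqref{eq:delay} and the triangle inequality, each of the two factors multiplies $\wn{\cdot}$ by at least $1-\sqrt{\lambda_2}/r_0>0$. Thus
\begin{align}
\wn{y}\le c\,\wn{(1-\xi S)(1-\bar\xi S)y}\lesssim\mu\wn{h},
\end{align}
where the last step uses \eqref{eq:mode} and \eqref{eq:delay}. As $q$ runs over an orthonormal eigenbasis of $\one^\perp$, the quantities $\wn{y}^2$ add up to $\wn{d}^2$.\hfill$\square$

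\section{Proof of Lemma \ref{lem:saddle}}\label{app:saddle}
For $0<\epsilon\le\min\{1/2,\,1/(\kappa\|A\|)\}$, let
\begin{align}
P\define D^{-1}+\frac{\epsilon}{\mu_\omega}\begin{bmatrix}0&A^T\\A&0\end{bmatrix}.
\end{align}
The second term has norm at most $1/\|D\|$. Hence
\begin{align}\label{eq:P}
0\le P\le2D^{-1}\le\frac{2\kappa}{\mu_\theta}I,\qquad\|PD\|\le2.
\end{align}
By Assumption \ref{as:data}, there is a $\delta>0$ with $C\ge\delta I$ and $A^TA\ge\delta I$. For any $v=\col\{\theta,\omega\}$, \eqref{eq:G} and $\mu_\theta/\mu_\omega\le\kappa$ give
\begin{align}
Kv^TPDGv&=\eta\|\theta\|_U^2+\|\omega\|_C^2+\epsilon\|A\theta\|^2\nonumber\\
&\quad+\epsilon\,\omega^T\Big(CA\theta+\frac{\mu_\theta}{\mu_\omega}A(\eta U\theta-A^T\omega)\Big)\nonumber\\
&\ge\delta\|\omega\|^2+\epsilon\delta\|\theta\|^2-\epsilon c\|\omega\|\|v\|\nonumber\\
&\ge\Big(\epsilon\delta-\frac{\epsilon^2c^2}{2\delta}\Big)\|v\|^2,
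\end{align}
with $c$ independent of $\epsilon$. The last step uses $\epsilon\le1/2$ and $\epsilon c\|\omega\|\|v\|\le\frac\delta2\|\omega\|^2+\frac{\epsilon^2c^2}{2\delta}\|v\|^2$. Fixing a small $\epsilon$, we obtain an $a>0$, independent of the step-sizes, with $v^TPDGv\ge2a\|v\|^2$.

Let $V_t=u_t^TPu_t\ge0$ and $\alpha=a/(4\kappa)$, and suppose that $4\kappa\mu\|G\|^2\le a$. By \eqref{eq:mean} and \eqref{eq:P},
\begin{align}
V_{t+1}&\le V_t-4a\|u_t\|^2+4\|u_t\|\|s_t\|+2\kappa\mu\|Gu_t+s_t\|^2\nonumber\\
&\le V_t-2a\|u_t\|^2+c\|s_t\|^2\nonumber\\
&\le r^2V_t-a\|u_t\|^2+c\|s_t\|^2.
\end{align}
The second line uses $4\|u_t\|\|s_t\|\le a\|u_t\|^2+4\|s_t\|^2/a$. The third uses $a\|u_t\|^2\ge2\alpha\mu_\theta V_t$ and $1-2\alpha\mu_\theta\le r^2$. Multiply by $r^{-2t}$ and sum over $0\le t\le m$. The terms in $V$ telescope, leaving
\begin{align}\label{eq:summed}
a\wn{u}^2\le r^2V_0+c\wn{s}^2 ,
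\end{align}
so $\wn{u}\lesssim\wn{s}$.\hfill$\square$

\end{document}
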